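# Convex roofs of analytic Riemannian distances on quantum states: rigidity of the Fubini–Study metric in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance $d$ between pure states extends to density matrices as the $p$-th root of the convex roof of $d^p$. This extension is the quantum Wasserstein semi-distance of Beatty and Stilck França, and the folded Kantorovich semi-distance of Borsoni. We determine when it satisfies the triangle inequality, for the geodesic distance of every real-analytic Riemannian metric, every $p\in[1,\infty)$, and every complex Hilbert space of finite dimension $n\geq3$. It does so if and only if $p\geq2$ and the metric is a constant multiple of the Fubini–Study metric. The extension is then a multiple of the Bures angle.

No symmetry is assumed, so within this class unitary invariance follows from the triangle inequality alone. In particular, a complexity geometry given by a right-invariant but not bi-invariant Riemannian metric on $SU(n)$, $n\geq 3$, never extends to a distance in this way, for any finite $p$. Examples show that rigidity fails in dimension two and for non-geodesic distances.

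**Key words.** convex roof, metric envelope, quantum optimal transport, triangle inequality, Fubini–Study metric, rigidity

**AMS subject classifications.** 49Q22, 81P16, 53C24, 46A55

## Introduction

Optimal transport turns a distance between points into a distance between probability measures. In quantum theory the points are the pure states, and the most direct analogue of this procedure is a convex roof. One decomposes two density matrices into pure states with common weights, and minimizes the average of $d^p$ over the resulting pairs. Beatty and Stilck França [1] introduced this quantity for a general ground distance $d$, after related work of Tóth and Pitrik [11]. The freedom in the choice of $d$ is its main attraction. It is used in [1], for instance, to carry Nielsen's complexity geometry from pure to mixed states.

The difficulty is the triangle inequality, which was left open in [1]. A mixed state has many decompositions, so two transport plans that meet at it need not be composable. Borsoni [2] identified the construction, denoted by $d_{*p}$, with a classical Wasserstein distance minimized over the fibers of the barycenter map. He restored the triangle inequality by passing to the metric envelope $D_p$. The envelope is harder to compute, however, and is not known in general to extend $d$. One would therefore like to know when $D_p=d_{*p}$.

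The known answers concern particular unitarily invariant distances and $p=2$. Tóth and Pitrik [12] treated the Bures distance, and the Frobenius distance for qubits. Miller [9] then proved the triangle inequality for the Frobenius distance in every finite dimension. Both [2] and [9] leave other ground distances and other orders open. A different construction, with a fixed cost operator and arbitrary entangled couplings [5], gives no distance in dimension at least three, by Miller [8] and Gao, Ji and Yu [6]. Their counterexamples use entangled couplings and do not apply to convex roofs.

We solve the problem for all real-analytic Riemannian ground metrics and all finite orders, in every finite dimension $n\geq3$ (Theorem 1.2). Up to scale, exactly one metric of this infinite-dimensional family gives a distance, namely the Fubini–Study metric, and it does so exactly for $p\geq2$. For all the others the metric envelope is indispensable. Sufficiency is a short variation on an argument of [12]. The substance of the article is necessity.

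The proof has two parts. The first is global, and uses the classical tools of Hopf–Lax evolution and displacement interpolation [15, Chapter 7]. The triangle inequality implies that an optimal decomposition stays optimal when its components move along geodesics. This gives an identity between pairs of geodesics, which analyticity extends to all times. If the two speeds differ, the identity forces the two states to become asymptotically orthogonal. For $n\geq3$ too few pairs of geodesics can do this. It follows that certain roofs have optimal decompositions on which the extended function is constant, a property called flatness in [14]. The second part applies this property near critical points of observables and obtains differential equations for the metric. Their only solutions are the multiples of the Fubini–Study metric.

We do not know whether the classification holds for metrics that are merely smooth, and we do not treat $p=\infty$.

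**Structure of the article.** Section 1 gives the definitions and states the main theorem. Section 2 studies optimal decompositions and ends with its proof. Section 3 contains the applications and two examples that delimit the result.

**Notation and terminology.** The scalar product of $\mathbb C^n$ is antilinear in its first argument, and $v\cdot v':=\operatorname{Re}\langle v,v'\rangle$. A *semi-distance* has all the properties of a distance except possibly the triangle inequality. *Analytic* means real-analytic.

## 1. Convex roofs of Riemannian distances

Let $\mathfrak S$ be the convex set of density matrices on $\mathbb C^n$. Its extreme points are the projectors $P_\psi=\psi\psi^*$ with $|\psi|=1$. They form the projective space $\mathbf P$, and we often write $\psi$ for $P_\psi$. Let $\mathcal P_\rho$ be the set of probability measures on $\mathbf P$ with barycenter $\rho$.

**Definition 1.1** ([1, 2]). Let $d$ be a continuous distance on $\mathbf P$ and $p\in[1,\infty)$. A *plan* from $\rho$ to $\sigma$ is a probability measure $\pi$ on $\mathbf P\times\mathbf P$ with marginals in $\mathcal P_\rho$ and $\mathcal P_\sigma$. The *$p$-convex roof extension* of $d$ is
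$$d_{*p}(\rho,\sigma):=\Big(\inf_\pi\int d^p\,\mathrm d\pi\Big)^{1/p}.$$
Its *metric envelope* $D_p(\rho,\sigma)$ is the infimum of $\sum_jd_{*p}(\rho_j,\rho_{j+1})$ over finite chains from $\rho$ to $\sigma$.

We use the following facts from [2, Sections 2 and 3.3].

- The infimum over plans is attained by a plan with at most $2n^2-1$ atoms.
- The function $d_{*p}$ is a continuous semi-distance that extends $d$. It is nondecreasing in $p$, and its $p$-th power is jointly convex.
- It satisfies the triangle inequality if and only if $d_{*p}=D_p$.

The Fubini–Study metric has geodesic distance $d^{\rm FS}(\psi,\phi)=\arccos|\langle\psi,\phi\rangle|$. The *Bures angle* is $\vartheta(\rho,\sigma):=\arccos\operatorname{Tr}|\sqrt\rho\sqrt\sigma|$.

**Theorem 1.2.** *Let $n\geq3$ and $p\in[1,\infty)$. Let $d$ be the geodesic distance of an analytic Riemannian metric $g$ on $\mathbf P$. The following are equivalent.*

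1. *$d_{*p}$ satisfies the triangle inequality on $\mathfrak S$.*
2. *$d_{*p}=D_p$.*
3. *$p\geq2$ and $d=\lambda\,d^{\rm FS}$ for a constant $\lambda>0$.*

*In this case $d_{*p}=D_p=\lambda\vartheta$.*

## 2. Developments on optimal decompositions and proof of Theorem 1.2

Throughout this section, $n\geq3$ and $g$ is analytic. In Subsections 2.2 to 2.4 we also assume that **$p>1$ and $d_{*p}$ satisfies the triangle inequality**, and we set $q=p/(p-1)$.

### 2.1. Jets and contact sets

For a unit vector $\psi$, let $\Pi$ be the orthogonal projector onto $\psi^\perp$. We identify the tangent and cotangent spaces of $\mathbf P$ at $\psi$ with $\psi^\perp$, paired by the Fubini–Study metric $v\cdot v'$. Their elements are multiplied by $e^{i\theta}$ when $\psi$ is. The symbol $\nabla$ always denotes the Fubini–Study gradient or connection. Curves are lifted so that $\langle\psi,\dot\psi\rangle=0$, and the covariant derivative is then $\Pi\frac{\mathrm d}{\mathrm dt}$.

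The dual of $g$ is a positive definite real quadratic form $\Gamma=\Gamma_\psi$ on $\psi^\perp$, with
$$\Gamma_{e^{i\theta}\psi}(e^{i\theta}\xi)=\Gamma_\psi(\xi).\tag{2.1}$$
Let $\varphi_t$ be the geodesic flow of $g$ on covectors, with Hamiltonian $\Gamma/2$.

The affine functions on $\mathfrak S$ are $f_A(\rho)=\frac12\operatorname{Tr}A\rho$, with $A$ Hermitian. On $\mathbf P$ we have $\nabla f_A(\psi)=\Pi A\psi$, and we set
$$\Phi_A(\psi):=\Gamma_\psi(\Pi A\psi).$$

A *jet* is a triple $J=(\psi,\xi,a)$, where $\xi$ is a covector at $\psi$ and $a\in\mathbb R$. The jet of a function $f$ is $Jf(\psi)=(\psi,\nabla f(\psi),2f(\psi))$. For $f=f_A$, this normalization gives $\xi+a\psi=A\psi$. For two jets, let
$$\omega(J_1,J_2):=(a_2-a_1)\langle\psi_1,\psi_2\rangle+\langle\psi_1,\xi_2\rangle-\langle\xi_1,\psi_2\rangle.$$
This number is defined up to a phase. It vanishes exactly when the matrix $(\langle\psi_j,\xi_k+a_k\psi_k\rangle)_{j,k}$ is Hermitian. Hence two jets at distinct points satisfy $\omega=0$ if and only if they are jets of one function $f_A$.

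A *line* $L\subset\mathbf P$ is the set of pure states of a two-dimensional subspace. It is a round sphere, its convex hull is a face of $\mathfrak S$, and the interior points of this ball have rank two. A *contact set* of a continuous function $h$ on $L$ is the set of maximizers on $L$ of $h-\ell$, for some affine $\ell$. We use two facts about contact sets.

- Let $\rho$ be interior to the ball. A measure $\mu\in\mathcal P_\rho$ maximizes $\int h\,\mathrm d\mu$ if and only if it is carried by a contact set. For necessity, take a supporting affine function at $\rho$ of the concave function $\rho\mapsto\max_{\mathcal P_\rho}\int h\,\mathrm d\mu$.
- If $h$ is smooth near $L$ and $\psi_1,\psi_2$ lie in one contact set, then $\omega(Jh(\psi_1),Jh(\psi_2))=0$. Indeed, $\omega$ involves only the jets of $h|_L$, and these are the jets of one affine function.

### 2.2. The triangle inequality forces equal speeds

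On the manifold $\mathcal J$ of jets with $\xi\neq0$, consider the analytic flow
$$\Theta_t(\psi,\xi,a):=\Big(\varphi_{t\,\Gamma(\xi)^{q/2-1}}(\psi,\xi),\ a+\tfrac{2t}{p}\,\Gamma(\xi)^{q/2}\Big).$$
It follows the extremals of the action $\frac1p\int|\dot\psi|_g^p\,\mathrm dt$. Here $\xi$ is the momentum, and $a/2$ increases by the action.

**Definition 2.1.** A pair in $\mathcal J^2$ is *persistent* if $\omega(\Theta_tJ_1,\Theta_tJ_2)=0$ for all $t\in\mathbb R$. A pair of arbitrary jets is *synchronous* if $\Gamma(\xi_1)=\Gamma(\xi_2)$ and
$$\omega\big((\varphi_t(\psi_1,\xi_1),a_1),(\varphi_t(\psi_2,\xi_2),a_2)\big)=0\qquad\text{for all }t\in\mathbb R.$$

Synchronous pairs form a closed set. A persistent pair with $\Gamma(\xi_1)=\Gamma(\xi_2)$ is synchronous. Let $\mathcal B$ be the set of the remaining persistent pairs. It is invariant under the flow, and we first show that it is small.

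**Lemma 2.2.** *The set $\mathcal B$ is contained in a countable union of submanifolds of codimension $5$ in $\mathcal J^2$.*

*Proof.* Let $\mathcal T$ be the manifold of tuples $(\psi_1,\xi_1,\psi_2,\xi_2,\tau)$ with $\xi_j\neq0$ and $\tau\in\mathbb R$. Put $\kappa=\frac2p(\Gamma(\xi_2)^{q/2}-\Gamma(\xi_1)^{q/2})$. Move the two covectors by $\Theta_t$ and set
$$\Omega(t):=(1+\tau\kappa t)\langle\psi_1(t),\psi_2(t)\rangle+\tau\big(\langle\psi_1(t),\xi_2(t)\rangle-\langle\xi_1(t),\psi_2(t)\rangle\big).$$
The derivatives of $\Omega$ at $0$ are analytic sections of a complex line bundle over $\mathcal T$. When $\tau=1/(a_2-a_1)$, we have $\Omega(t)=\tau\,\omega(\Theta_tJ_1,\Theta_tJ_2)$.

Let $\mathcal C=\{\Omega(0)=\Omega'(0)=0\}$ and $\mathcal C_0=\mathcal C\cap\{\tau=0\}$. Use the initial velocities $v_j\neq0$ as fiber coordinates in place of the $\xi_j$. The equations of $\mathcal C_0$ are then
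$$\langle\psi_1,\psi_2\rangle=0,\qquad\langle v_1,\psi_2\rangle+\langle\psi_1,v_2\rangle=0.$$
These four real equations have independent differentials. They describe the tangent bundle of the connected manifold of orthogonal pairs, with the two subbundles $\{v_j=0\}$ removed. Those subbundles have codimension $2n-2$, so $\mathcal C_0$ is connected.

Among the points of $\mathcal C$ where its four equations are independent, let $\mathcal C'$ be the connected component containing $\mathcal C_0$. It is a connected analytic manifold of codimension $4$, and it is open in $\mathcal C$.

On $\mathcal C_0$ we have
$$\Omega''(0)=\langle\ddot\psi_1,\psi_2\rangle+2\langle v_1,v_2\rangle+\langle\psi_1,\ddot\psi_2\rangle,$$
and $\ddot\psi_j$ is even in $v_j$. Since $n\geq3$, there is $v\neq0$ orthogonal to $\psi_1$ and $\psi_2$. The choices $(v_1,v_2)=(v,\pm v)$ both lie in $\mathcal C_0$, and their values of $\Omega''(0)$ differ by $4|v|^2$. Thus $\mathcal Z:=\mathcal C'\cap\{\Omega''(0)=0\}$ is a proper analytic subset of $\mathcal C'$. It is therefore covered by countably many submanifolds of codimension $5$ in $\mathcal T$.

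Now take a pair in $\mathcal B$, so that $\kappa\neq0$. Along its images by $\Theta_k$, $k\in\mathbb N$, we have $|a_2-a_1|\to\infty$, while the covectors stay in a compact set of nonzero covectors. The corresponding points of $\mathcal T$, with $\tau=1/(a_2-a_1)$, satisfy $\Omega\equiv0$ and accumulate on $\mathcal C_0$. One of them therefore lies in $\mathcal Z$. Hence $\mathcal B$ is covered by the preimages of $\mathcal Z$ under countably many submersions. ∎

We next produce persistent pairs. Let $c_t=d^p/(pt^{p-1})$, and consider the Hopf–Lax evolution
$$h_t(\psi):=\max_{\phi\in\mathbf P}\,\big[f_A(\phi)-c_t(\psi,\phi)\big],\qquad h_0=f_A.$$
Fix $A_0$ and a line $L_0$ that contains no critical point of $f_{A_0}$. Let $(A,L)$ range over a small neighborhood $\mathcal X$ of $(A_0,L_0)$.

Suppose that $\psi$ is near $L_0$, that $t$ is small, and that $\phi$ is a maximizer. By the first variation formula, a shortest geodesic from $\psi$ to $\phi$ in time $t$ arrives with momentum $\nabla f_A(\phi)$. Thus $d(\psi,\phi)=O(t)$, and $\psi$ is the base point of $\Theta_{-t}Jf_A(\phi)$. Away from critical points, this base point is smooth in $(A,t,\phi)$ and equals $\phi$ at $t=0$.

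Consequently there is $T_0>0$ with the following property. For $t\leq T_0$, on a fixed neighborhood of $L_0$, the maximizer $\phi_t(\psi)$ is unique, $\phi_t$ is an embedding depending smoothly on $(A,t)$, and
$$Jh_t(\psi)=\Theta_{-t}Jf_A(\phi_t(\psi)),\qquad h_t=f_A+\tfrac tq\,\Phi_A^{q/2}+O(t^2).\tag{2.2}$$
Fix $T\in(0,T_0]$.

**Lemma 2.3.** *If $(A,L)\in\mathcal X$ and $\psi_1\neq\psi_2$ lie in one contact set of $h_T$ on $L$, then $(Jh_T(\psi_1),Jh_T(\psi_2))$ is persistent.*

*Proof.* Put $C_t=(d_{*p})^p/(pt^{p-1})$. Since $f_A$ is affine,
$$\hat h_t(\rho):=\max_{\mu\in\mathcal P_\rho}\int h_t\,\mathrm d\mu=\max_{\sigma\in\mathfrak S}\,\big[f_A(\sigma)-C_t(\rho,\sigma)\big].$$
The triangle inequality and the convexity of the $p$-th power give $C_T(\rho,\sigma)\leq C_t(\rho,\rho')+C_{T-t}(\rho',\sigma)$. Therefore
$$\hat h_{T-t}(\rho')\leq\hat h_T(\rho)+C_t(\rho,\rho').$$

Let $\psi_j(t)$ be the optimal geodesic from $\psi_j$ to $\phi_T(\psi_j)$, and let $\rho_t=\frac12\sum_jP_{\psi_j(t)}$. The contact assumption gives $\hat h_T(\rho_0)=\frac12\sum_jh_T(\psi_j)$. Hence
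$$\hat h_{T-t}(\rho_t)\leq\tfrac12\sum_j\big[h_T(\psi_j)+c_t(\psi_j,\psi_j(t))\big]=\tfrac12\sum_jh_{T-t}(\psi_j(t)).$$
For small $t>0$ the two points are distinct, so they lie in one contact set of $h_{T-t}$ on the line through them. By (2.2), their jets are $\Theta_tJh_T(\psi_j)$. Thus $\omega$ vanishes along the flow for small $t>0$, and for all $t$ by analyticity. ∎

**Lemma 2.4.** *For almost every $(A,L)\in\mathcal X$, the function $S:=\Gamma(\nabla h_T)$ is constant on each contact set of $h_T$ on $L$.*

*Proof.* Let $\mathcal Y$ be the bundle over $\mathcal X$ whose fiber consists of the pairs $\psi_1\neq\psi_2$ in $L$. It has dimension $\dim\mathcal X+4$. Consider the map
$$(A,L,\psi_1,\psi_2)\longmapsto\big(Jf_A(\phi_T(\psi_1)),Jf_A(\phi_T(\psi_2))\big).$$
Its target is the codimension $2$ manifold of pairs of jets at distinct points with $\omega=0$. It is a submersion. Indeed, $(A,\phi_T(\psi_1),\phi_T(\psi_2))$ are coordinates on $\mathcal Y$, and for fixed base points the map is linear and surjective in $A$.

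By Lemma 2.2, the preimage of $\mathcal B$ has Hausdorff dimension at most $\dim\mathcal X+1$. By Eilenberg's inequality [3, 2.10.25], a set of zero $(\dim\mathcal X+2)$-dimensional Hausdorff measure meets almost every fiber in a set of zero area, meaning zero two-dimensional Hausdorff measure. Fix such a fiber $(A,L)$. By Lemma 2.3, the set
$$N:=\{(\psi_1,\psi_2):\ \psi_1,\psi_2\text{ lie in one contact set and }S(\psi_1)\neq S(\psi_2)\}$$
has zero area. So do its smooth images.

View $L$ as the unit sphere of $\mathbb R^3$, with points $\mathbf x$. For $\ell\in\mathbb R^3$, let $K_\ell$ be the set of maximizers of $h_T(\mathbf x)-\ell\cdot\mathbf x$. Two distinct points $\mathbf x_1,\mathbf x_2\in K_\ell$ determine $\ell$ through a smooth formula. Indeed, $\ell$ agrees with $\mathrm dh_T$ on the tangent plane at $\mathbf x_1$, and $\ell\cdot(\mathbf x_1-\mathbf x_2)=h_T(\mathbf x_1)-h_T(\mathbf x_2)$.

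Suppose that $S$ is not constant on $K_{\ell_0}$. If $S(K_{\ell_0})$ were an interval, then $(S\times S)(N)$ would have positive area. So there are $\theta\notin S(K_{\ell_0})$ and $\mathbf x_\pm\in K_{\ell_0}$ with $\pm(S(\mathbf x_\pm)-\theta)>0$. By compactness, $\theta\notin S(K_\ell)$ for all $\ell$ in an open ball $B$ around $\ell_0$. The sets
$$B_\pm:=\{\ell\in B:\ \pm(S-\theta)>0\text{ on }K_\ell\}$$
are open and disjoint. They are nonempty, because $K_{\ell_0-\varepsilon\mathbf x_\pm}=\{\mathbf x_\pm\}$ for $\varepsilon>0$.

Every segment from $B_+$ to $B_-$ meets $B\setminus(B_+\cup B_-)$. This set therefore has a planar projection with nonempty interior. But it is contained in a smooth image of $N$, which is a contradiction. ∎

The next proposition is the only consequence of the triangle inequality used from now on.

**Proposition 2.5.** *For every Hermitian $A$ and every state $\rho$ of rank two, there is a maximizer $\mu\in\mathcal P_\rho$ of $\int\Phi_A^{q/2}\,\mathrm d\mu$ such that the jets of $f_A$ at any two points of $\operatorname{supp}\mu$ are synchronous. In particular, $\Phi_A$ is constant on $\operatorname{supp}\mu$.*

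*Proof.* Let $L$ be the line of $\rho$. Suppose first that it contains no critical point of $f_A$. Take $T_k\to0$, and take $(A_k,L_k)\to(A,L)$ such that Lemma 2.4 applies with $T=T_k$. Write $L_k=V_kL$ with unitaries $V_k\to I$. Let $h^k$ be the function $h_{T_k}$ built from $A_k$, and let $\mu_k$ maximize the integral of $h^k$ over $\mathcal P_{V_k\rho V_k^*}$.

By Lemmas 2.3 and 2.4, the jets of $h^k$ at any two points of $\operatorname{supp}\mu_k$ are synchronous. The measure $\mu_k$ also maximizes the integral of $(h^k-f_{A_k})/T_k$. By (2.2), any weak limit point $\mu$ maximizes $\int\Phi_A^{q/2}\,\mathrm d\mu$ over $\mathcal P_\rho$, since competitors can be transported by $V_k$.

Points of $\operatorname{supp}\mu$ are limits of points of $\operatorname{supp}\mu_k$, the jets of $h^k$ converge to those of $f_A$, and synchronous pairs form a closed set. This proves the claim in this case.

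The matrices with no eigenvector in $L$ are dense. The general case follows by one more passage to the limit, with $\rho$ fixed. ∎

**Corollary 2.6.** *We have $p\geq2$.*

*Proof.* Take orthonormal $\psi,u,e$, and put $A=ue^*+eu^*$ and $\rho=(1-\varepsilon)P_\psi+\varepsilon P_u$. On the line of $\rho$ we have $\Phi_A(\phi)\leq C|\langle u,\phi\rangle|^2$. The constant value of $\Phi_A$ on $\operatorname{supp}\mu$ is therefore at most $C\varepsilon$. Comparing $\mu$ with the spectral decomposition gives $\varepsilon\,\Phi_A(u)^{q/2}\leq(C\varepsilon)^{q/2}$. Since $\Phi_A(u)>0$, letting $\varepsilon\to0$ yields $q\leq2$. ∎

### 2.3. Two local consequences

Given orthonormal $\psi,u$, we use the stereographic coordinate
$$\psi_z:=\frac{\psi+zu}{\sqrt{1+|z|^2}},\qquad z=x+iy.$$

**Lemma 2.7.** *Let $A_\varepsilon$ be Hermitian matrices. Suppose that, for some $b_\varepsilon>0$ and $b'_\varepsilon\in\mathbb R$,*
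$$b_\varepsilon\Phi_{A_\varepsilon}(\psi_{\varepsilon z})+b'_\varepsilon\longrightarrow x^2+\lambda y^2$$
*locally uniformly as $\varepsilon\to0$, where $0<\lambda<1$. Then there are $z^\pm_\varepsilon\to\pm1$ such that both points $\psi_{\varepsilon z_\varepsilon^\pm}$ lie in the support of one measure given by Proposition 2.5 for $A_\varepsilon$.*

*Proof.* Let $E_\varepsilon\subset\mathbb C$ be the set where the rescaled function is at least $1$. For real $t$ with $|t|\leq\frac12$, the point of $\{x^2+\lambda y^2\geq1\}$ nearest to $t$ is $\operatorname{sign}t$, with both $\pm1$ when $t=0$. For small $\varepsilon$, the points of $E_\varepsilon$ nearest to $t$ are thus uniformly close to $\{\pm1\}$. They are all close to $1$ for $t=\frac12$, and all close to $-1$ for $t=-\frac12$. By connectedness, some $t$ has nearest points of both kinds.

We obtain an open disc $\Delta$ disjoint from $E_\varepsilon$, with $\partial\Delta\cap E_\varepsilon=K^+\cup K^-$, where $K^\pm$ is nonempty and tends to $\pm1$. Identify $z$ with $\psi_{\varepsilon z}$. Let $\rho$ be the midpoint of a state of $K^+$ and a state of $K^-$, and let $\mu$ be given by Proposition 2.5.

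Since $\mu$ is optimal and $\Phi_{A_\varepsilon}$ is constant on its support, the rescaled function is at least $1$ there. So $\mu$ avoids $\Delta$. But $\Delta$ is a spherical cap cut off by a plane through the barycenter $\rho$. Hence $\mu$ is carried by $\partial\Delta$, and thus by $K^+\cup K^-$. These two sets lie in short, nearly opposite arcs of that circle, so $\rho$ is in the convex hull of neither. Therefore $\mu$ charges both. ∎

**Proposition 2.8.**

*(i) Let $\Phi(z)=\Phi_A(\psi_z)$. If at $z=0$ we have $\mathrm d\Phi=0$, $\Phi_{xy}=0$ and $\Phi_{xx}>\Phi_{yy}>0$, then $\Phi_{xxx}(0)=0$.*

*(ii) Let $\xi,\eta\in\psi^\perp$ with $\eta\neq0$. Suppose that $\Gamma(\xi+z\eta)=\Gamma(\xi)+\Gamma(\eta)(x^2+\lambda y^2)$ for all $z$, where $0<\lambda<1$. Then the two jets $(\psi,\xi\pm\eta,0)$ are synchronous.*

*Proof.* (i) Apply Lemma 2.7 with $A_\varepsilon=A$. The two points lie in a contact set of $\Phi_A^{q/2}$, for an affine function $\ell$, and $\Phi_A$ has the same positive value at both. So $\ell$ also has the same value at both.

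Parametrize the great circle through them by arc length, with the two points at $\pm\delta_\varepsilon$, where $\delta_\varepsilon\to0$. On this circle $\ell$ is even. Hence $\Phi_A$ has equal values and opposite derivatives at $\pm\delta_\varepsilon$. Its odd part therefore has double zeros at $\pm\delta_\varepsilon$. By Rolle's theorem, the third derivative of the odd part vanishes somewhere between them. These circles converge to $t\mapsto\psi_{\tan t}$, so the third derivative of $\Phi(\tan t)$ vanishes at $0$. As $\Phi_x(0)=0$, this is the claim.

(ii) Take $u=\eta/|\eta|$ and $A_\varepsilon=\xi\psi^*+\psi\xi^*+\varepsilon^{-1}|\eta|\,uu^*$. Then $A_\varepsilon\psi_{\varepsilon z}=\xi+z\eta+O(\varepsilon)$. Thus $Jf_{A_\varepsilon}(\psi_{\varepsilon z})\to(\psi,\xi+z\eta,0)$ locally uniformly in $z$. Apply Lemma 2.7 and pass to the limit. ∎

To use (i) we need an expression for $\Phi$. Let $\xi,\eta\in\psi^\perp$ with $\langle u,\eta\rangle\in\mathbb R$. There is a Hermitian $A$ with
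$$A\psi=\xi,\qquad Au=\eta+\langle\xi,u\rangle\psi.\tag{2.3}$$
Let $R_z$ be the unitary that sends $\psi$ to $\psi_z$, sends $u$ to $(u-\bar z\psi)/\sqrt{1+|z|^2}$, and fixes $\{\psi,u\}^\perp$. On $\psi^\perp$ it is the parallel transport from $\psi$ to $\psi_z$. Put $\Gamma_z=\Gamma_{\psi_z}\circ R_z$, so that $\partial_x\Gamma_z=\nabla_u\Gamma$ at $z=0$. With primes denoting components orthogonal to $u$, a direct computation gives
$$\Phi(z)=\Gamma_z(\xi_z),\qquad\xi_z=\frac{\xi'+z\eta'}{\sqrt{1+|z|^2}}+\frac{\langle u,\xi+z\eta\rangle-z^2\langle\xi,u\rangle}{1+|z|^2}\,u.\tag{2.4}$$
In particular, $\xi_z=\xi+z\eta+O(|z|^2|\xi|+|z|^3)$.

### 2.4. Identification of the metric

**Proposition 2.9.** *The form $\Gamma_\psi$ is Hermitian at every point.*

*Proof.* Write $\Gamma_\psi=H_\psi+\operatorname{Re}Q_\psi$, where $H_\psi$ is a Hermitian form and $Q_\psi$ is a complex quadratic form on $\psi^\perp$. Suppose that $Q\not\equiv0$. By analyticity, the open set $U=\{\psi:Q_\psi\neq0\}$ is dense.

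Take $\xi=0$ in (2.4), so that $\Phi(z)=\Gamma_z(z\eta)+O(|z|^4)$. If $Q(\eta)$ is real and positive, Proposition 2.8(i) applies. It gives
$$(\nabla_u\Gamma)(\eta)=0\qquad\text{whenever }Q(\eta)>0\text{ and }\langle u,\eta\rangle\in\mathbb R.\tag{2.5}$$
When $u\perp\eta$ we have $R_z\eta=\eta$. Covariant derivatives along $u$, evaluated at $\eta$, are then ordinary derivatives along the hyperplane $\mathbf P(\eta^\perp)$.

*Step 1: $Q$ has rank at most one.* Suppose that its rank $r$ is at least $2$ at some point, hence on an open set. At a point of this set, $\operatorname{Im}Q=x_1y_1+\dots+x_ry_r$ in suitable real coordinates. The part $\{x_1\neq0\}$ of its zero cone is dense in the cone, and it is the graph of a rational function. A polynomial that vanishes on a nonempty open subset of the cone therefore vanishes on all of it.

Apply this to $\eta\mapsto(\nabla_{u(\eta)}\Gamma)(\eta)$, where $u(\eta)=|\eta|^2e-\langle\eta,e\rangle\eta$ and $e\in\psi^\perp$ is fixed. By (2.5), we obtain $(\nabla_u\Gamma)(\eta)=0$ whenever $u\perp\eta$ and $Q(\eta)$ is real. Using both $\eta$ and $i\eta$ gives $\operatorname{Re}(\nabla_uQ)(\eta)=0$. Hence $|Q(\eta)|^2$ has zero derivative along $u$. This conclusion does not depend on the phase of $\eta$, so it holds for all $\eta\perp u$.

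We can thus choose $\eta$ so that $\psi\mapsto|Q_\psi(\eta)|^2$ is a nonzero constant on an open subset of $\mathbf P(\eta^\perp)$. By analyticity it is constant on the whole hyperplane. Then $\psi\mapsto Q_\psi(\eta)$ maps the unit sphere of $\eta^\perp$ continuously into $\mathbb C\setminus\{0\}$. By (2.1), it has winding number $-2$ on each circle $\{e^{i\theta}\psi\}$. This is impossible, because that sphere is simply connected.

*Step 2: the Hermitian form $G_\psi:=H_\psi+|Q_\psi|$ comes from a constant matrix.* Locally on $U$, Step 1 gives $Q(\xi)=-\frac12\langle w,\xi\rangle^2$ for a smooth nonvanishing vector field $w$. Thus
$$\Gamma_\psi(\xi)=G_\psi(\xi)-(w\cdot\xi)^2.$$
The condition $Q(\eta)>0$ means that $w\cdot\eta=0$ and $\langle w,\eta\rangle\neq0$. By continuity, (2.5) becomes
$$(\nabla_uG)(\eta)=0\qquad\text{whenever }w\cdot\eta=0\text{ and }\langle u,\eta\rangle\in\mathbb R.\tag{2.6}$$

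For $u\perp\eta$, the first condition can be arranged by changing the phase of $\eta$. So $G_\psi(\eta)$ is locally constant for $\psi\in U\cap\mathbf P(\eta^\perp)$. A great circle through a point of $U$ has only finitely many points outside $U$, and $G_\psi$ is continuous on $\mathbf P$. Therefore $G_\psi(\eta)$ is constant on $\mathbf P(\eta^\perp)$ if this hyperplane meets $U$. By density, the same holds for every $\eta$.

The resulting continuous function of $\eta\in\mathbb C^n$ is a Hermitian form on every hyperplane. Since $n\geq3$, it satisfies the parallelogram law. It is therefore of the form $\langle\eta,G\eta\rangle$, for a constant positive definite matrix $G$.

Now take $u=\eta$ of unit length in (2.6). Since $R_x\eta=\eta-x\psi+O(x^2)$, we get $G\psi\cdot\eta=0$ whenever $w\cdot\eta=0$. In other words,
$$\Pi G\psi\in\mathbb Rw\quad\text{on }U.\tag{2.7}$$

*Step 3: $G$ is scalar.* Suppose not, and let $U'\subset U$ be the dense open set of its points that are not eigenvectors of $G$. By (2.7), locally on $U'$ we have $w=k\,\Pi G\psi$, with $k$ smooth, real and nonzero. Write $\langle\psi,G\xi\rangle=\alpha+i\beta$, so that $\Gamma=\langle\xi,G\xi\rangle-k^2\alpha^2$. The flow $\varphi_t$ satisfies
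$$\dot\psi=\Pi G\xi-k^2\alpha\,\Pi G\psi,\qquad\langle\psi,\dot\xi\rangle=-\langle\dot\psi,\xi\rangle,\qquad\dot\xi\cdot e=-\tfrac12(\nabla_e\Gamma)(\xi)\quad(e\in\psi^\perp).$$
Parallel transport along $e$ changes $\xi$ at the rate $-\langle e,\xi\rangle\psi$. At a time when $\alpha=0$, this gives $(\nabla_e\Gamma)(\xi)=2e\cdot(i\beta\xi)$, and hence
$$\begin{aligned}\dot\psi&=G\xi-i\beta\psi,&\dot\xi&=-\Gamma\psi-i\beta\xi,\\ \dot\alpha&=|G\xi|^2-\Gamma\langle\psi,G\psi\rangle,\qquad&\Pi\ddot\psi&=-2i\beta\,\Pi G\xi-(\Gamma+k^2\dot\alpha)\,\Pi G\psi.\end{aligned}\tag{2.8}$$

Fix $\psi\in U'$, and let $\xi_0,\eta\in\psi^\perp$ satisfy
$$w\cdot\xi_0=w\cdot\eta=0,\qquad\langle w,\eta\rangle\neq0,\qquad\langle\xi_0,G\eta\rangle=0.\tag{2.9}$$
By Proposition 2.8(ii), the jets $(\psi,\xi_0\pm\eta,0)$ are synchronous. Let $\delta$ denote the difference of a quantity between the two trajectories. Since $\xi_j\perp\psi_j$, we have $\operatorname{Im}\langle\delta\psi,\delta\xi\rangle=-\operatorname{Im}\omega=0$ at all times.

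At $t=0$ we have $\delta\psi=0$, $\delta\xi=2\eta$ and $\delta\Gamma=0$. Differentiate twice and insert (2.8). With $\zeta=\delta(\beta\xi)$, we find
$$\begin{aligned}0&=\operatorname{Im}\big[\langle\delta\ddot\psi,\delta\xi\rangle+2\langle\delta\dot\psi,\delta\dot\xi\rangle\big]\\&=\operatorname{Im}\big[2i\langle\zeta,G\delta\xi\rangle-2i\langle G\delta\xi,\zeta\rangle\big]-2k^2\,\delta\dot\alpha\,\operatorname{Im}\langle G\psi,\eta\rangle.\end{aligned}$$
The last bracket is real, and $\langle G\psi,\eta\rangle$ is imaginary and nonzero. Thus $\delta\dot\alpha=0$, which by (2.8) means that $G\xi_0\cdot G\eta=0$.

Equip $\psi^\perp$ with the scalar product $\langle\cdot,G\cdot\rangle$. For this product, let $e_2$ be any unit vector of $V=\{\xi\in\psi^\perp:\langle w,\xi\rangle=0\}$, and let $e_1$ be a unit normal to $V$ with $w\cdot e_1=0$. The pairs $(\xi_0,\eta)=(e_2,e_1)$ and $(e_2-e_1,e_2+e_1)$ satisfy (2.9). They give $Ge_1\cdot Ge_2=0$ and $|Ge_1|=|Ge_2|$. As $e_2$ is arbitrary,
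$$|G\xi|^2=m(\psi)\langle\xi,G\xi\rangle\qquad\text{for all }\xi\in\psi^\perp,$$
for some number $m(\psi)$. Two hyperplanes meet nontrivially, so $m$ is constant on $U'$. The union of these hyperplanes is dense. Hence $G^2=mG$, and $G$ is scalar after all.

*Step 4: contradiction.* Rescale $g$ so that $G=I$. Fix $\psi\in U$, where $0<|w|<1$. Choose orthonormal $e_1,e_2\in\psi^\perp$ with $w=i|w|e_1$. Use (2.3) with
$$\xi=\varepsilon e_2,\qquad\eta=e^{i\theta}e_1,\qquad u=(\eta+e_2)/\sqrt2.$$
Then $\Phi=|A\psi_z|^2-a^2-s^2$, where
$$a(z)=\langle\psi_z,A\psi_z\rangle=\frac{2\varepsilon x+|z|^2}{\sqrt2\,(1+|z|^2)},\qquad s(z)=(w\cdot\nabla f_A)(\psi_z).$$
The term $|A\psi_z|^2$ is a smooth function of $|z|^2$, because $\langle A\psi,Au\rangle=0$. At $z=0$ we have
$$s=0,\qquad s_x=|w|\sin\theta+O(\varepsilon),\qquad s_y=|w|\cos\theta+O(\varepsilon).$$

For small $\varepsilon>0$, the intermediate value theorem gives $\theta=O(\varepsilon)$ with $s_x(0)=0$. Then $\mathrm d\Phi(0)=0$ and $\Phi_{xy}(0)=0$, and the quadratic part of $\Phi$ tends to $x^2+(1-|w|^2)y^2$ as $\varepsilon\to0$. However, $\Phi_{xxx}(0)=-12\varepsilon$. This contradicts Proposition 2.8(i). ∎

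**Proposition 2.10.** *The metric $g$ is a constant multiple of the Fubini–Study metric.*

*Proof.* By Proposition 2.9, $\Gamma(\xi)=\langle\xi,H\xi\rangle$ for a field $H$ of positive operators on the spaces $\psi^\perp$. Fix orthonormal $\psi,u$, and write the operator of $\Gamma_z$ as $H+zM+\bar zM^*+O(|z|^2)$. Let $\eta\in\psi^\perp$ satisfy $\langle u,\eta\rangle\in\mathbb R$ and $\nu:=\langle\eta,M\eta\rangle\neq0$. By (2.4), at $z=0$,
$$\begin{gathered}\partial_z\Phi=\langle\xi,H\eta\rangle+\langle\xi,M\xi\rangle,\qquad\partial_z^2\Phi=2\langle\xi,M\eta\rangle+O(|\xi|^2),\\ \partial_z\partial_{\bar z}\Phi=\langle\eta,H\eta\rangle+O(|\xi|).\end{gathered}$$
The cubic part of $\Phi$ tends to $2|z|^2\operatorname{Re}(\nu z)$ as $\xi\to0$.

Let $\zeta\in\psi^\perp$ satisfy $\langle\zeta,H\eta\rangle=0$. The implicit function theorem, applied to a correction along $\eta$, gives $\xi=\varepsilon\zeta+O(\varepsilon^2)$ with $\partial_z\Phi(0)=0$. For small $\varepsilon>0$, the origin is then a nondegenerate minimum.

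If $\partial_z^2\Phi(0)\neq0$, the Hessian has distinct eigenvalues. The larger one belongs to the direction $e^{i\theta}$ with $e^{2i\theta}\partial_z^2\Phi(0)>0$. By Proposition 2.8(i), applied with $e^{i\theta}u$ in place of $u$, the cubic part vanishes in this direction. Any limit of these directions thus satisfies $\nu e^{i\theta}\in i\mathbb R$. We conclude that, for any $k$,
$$\varepsilon^{-k}\partial_z^2\Phi(0)\to\chi\quad\Longrightarrow\quad\chi\in(-\infty,0]\cdot\nu^2.\tag{2.10}$$

For $k=1$, the limit is $\chi=2\langle\zeta,M\eta\rangle$. Replacing $\zeta$ by $-\zeta$ shows that $\chi=0$. Hence $M\eta\in\mathbb CH\eta$. This relation does not depend on the phase of $\eta$, so it holds whenever $\langle\eta,M\eta\rangle\neq0$. If $M\neq0$, these vectors are dense. So in all cases $M\in\mathbb CH$, and $\nabla_uH=M+M^*\in\mathbb RH$.

It follows that $H/\operatorname{Tr}H$ is parallel. The Fubini–Study holonomy group is $U(n-1)$, so $H=e^rI$ for a smooth real function $r$ on $\mathbf P$.

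Suppose that $r$ is not constant, and choose $\psi,u$ with $\partial_zr\neq0$ at $z=0$. Write $u=(\eta+\zeta_0)/\sqrt2$ with orthonormal $\eta,\zeta_0\in\psi^\perp$. Then $\nu=e^r\partial_zr\neq0$. Take $\zeta=e^{it}\zeta_0$ in the construction above. From $\Phi=e^r|\xi_z|^2$, the equation $\partial_z\Phi(0)=0$ and (2.4), we get
$$\partial_z^2\Phi(0)=e^r\Big[\big(\partial_z^2r-(\partial_zr)^2\big)|\xi|^2-2\langle\xi,u\rangle^2\Big].$$
Thus (2.10) applies with $k=2$ and
$$\chi=e^r\big[\partial_z^2r-(\partial_zr)^2-e^{-2it}\big].$$
As $t$ varies, $\chi$ describes a circle, which cannot lie in a half-line. Therefore $r$ is constant. ∎

### 2.5. Order one and the Fubini–Study case

**Proposition 2.11.** *The semi-distance $d_{*1}$ does not satisfy the triangle inequality.*

*Proof.* Suppose that it does. Fix distinct pure states $P,P'$ and a positive definite state $\rho$. Let $f$ be an affine function with $f(P)=0$ whose linear part is a subgradient of the convex function $d_{*1}(P,\cdot)$ at $\rho$. Then $f(\rho)\geq d_{*1}(P,\rho)$.

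For pure states $R,R'$ and small $\varepsilon>0$, we have $\rho-\varepsilon R\geq0$. Leaving this part in place and moving $R$ to $R'$ defines a plan from $\rho$ to $\rho'=\rho+\varepsilon(R'-R)$. Therefore
$$\varepsilon\big(f(R')-f(R)\big)\leq d_{*1}(P,\rho')-d_{*1}(P,\rho)\leq d_{*1}(\rho,\rho')\leq\varepsilon\,d(R,R').$$
So $f$ is $1$-Lipschitz on $(\mathbf P,d)$.

Let $\rho\to P'$. By compactness, we obtain a $1$-Lipschitz affine $f$ with $f(P)=0$ and $f(P')=d(P,P')$. Along a shortest unit-speed geodesic $\gamma$ from $P$ to $P'$, it satisfies $f(\gamma(t))=t$. By analyticity this holds for all $t\in\mathbb R$, although $f$ is bounded on $\mathbf P$. ∎

For the converse direction, fix $N=2n^2$, and call $X\in\mathbb C^{n\times N}$ a *factor* of $\rho$ if $XX^*=\rho$. The factors of $\rho$ form one orbit of the right action of $U(N)$. A plan with at most $N$ atoms $(\psi_j,\phi_j)$ and weights $m_j$ gives factors of $\rho$ and $\sigma$, with columns $\sqrt{m_j}\,\psi_j$ and $\sqrt{m_j}\,\phi_j$.

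Conversely, let $X,Y$ be factors of $\rho,\sigma$, and let $K$ be a traceless Hermitian $N\times N$ matrix. Every traceless complex matrix is unitarily similar to one with zero diagonal [4]. Applied to $X^*X-Y^*Y+iK$, this gives an orthonormal basis $(e_j)$ with
$$|Xe_j|=|Ye_j|,\qquad\langle e_j,Ke_j\rangle=0.\tag{2.11}$$
The normalized nonzero pairs $(Xe_j,Ye_j)$, with weights $|Xe_j|^2$, form a plan from $\rho$ to $\sigma$. The case $K=0$ is the argument of Tóth and Pitrik [12, Theorem 1]. We use $K$ to equalize the distances as well as the weights.

**Proposition 2.12.** *If $d=d^{\rm FS}$ and $p\geq2$, then $d_{*p}=\vartheta$, and this is a distance.*

*Proof.* By Uhlmann's theorem [13], $\cos\vartheta(\rho,\sigma)$ is the maximum of $\operatorname{Re}\operatorname{Tr}X^*Y$ over factors, and it is attained with $X^*Y\geq0$. In particular, $\vartheta$ is the spherical distance between orbits of $U(N)$, so it is a distance.

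For optimal factors, apply (2.11) with $K=X^*Y-(\cos\vartheta)X^*X$. Every pair in the resulting plan is at distance $\vartheta$. Hence $d_{*p}\leq\vartheta$.

Now take an optimal plan for $d_{*2}$, with weights $m_j$ and distances $d_j$. Choose the phases so that $\langle\psi_j,\phi_j\rangle=\cos d_j$. The function $s\mapsto\cos\sqrt s$ is convex on $[0,\pi^2/4]$, so
$$\cos d_{*2}(\rho,\sigma)\leq\sum_jm_j\cos d_j\leq\cos\vartheta(\rho,\sigma).$$
Thus $\vartheta\leq d_{*2}\leq d_{*p}$. ∎

*Proof of Theorem 1.2.* The equivalence of 1 and 2 was recalled in Section 1. Assume 1. Then $p>1$ by Proposition 2.11, and $p\geq2$ by Corollary 2.6. By Proposition 2.10, $d$ is a multiple of $d^{\rm FS}$, which gives 3. Finally, Proposition 2.12 shows that 3 implies 1 and that $d_{*p}=\lambda\vartheta$. ∎

## 3. Applications and examples

### 3.1. Metric envelopes and complexity geometries

For the Fubini–Study distance, [2, Section 3.3] shows that $D_p$ is a geodesic distance with $D_p\leq d^{\rm FS}$ on pure states. For $n\geq3$ and $2\leq p<\infty$, Theorem 1.2 identifies it with the Bures angle, so it does extend $d^{\rm FS}$. For every other pair $(d,p)$ covered by the theorem, up to scale, there are states with $D_p(\rho,\sigma)<d_{*p}(\rho,\sigma)$.

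This applies to complexity geometry in its Riemannian form [10]. Choose a Euclidean norm $\|\cdot\|$ on the traceless Hermitian matrices, or equivalently a right-invariant Riemannian metric on $SU(n)$. The *complexity distance* $d^C(\psi,\phi)$ is the infimum of $\int\|K_t\|\,\mathrm dt$ over Hamiltonians $K_t$ that drive $P_\psi$ to $P_\phi$.

**Corollary 3.1.** *Let $n\geq3$, and suppose that $\|\cdot\|$ is not a multiple of the Frobenius norm. Then $(d^C)_{*p}$ violates the triangle inequality for every $p\in[1,\infty)$.*

*Proof.* Let $B$ be the quadratic form dual to $\|\cdot\|^2$ for the trace pairing. Since $\xi\cdot iK\psi=\operatorname{Tr}\big[K\,\frac i2(\psi\xi^*-\xi\psi^*)\big]$, the distance $d^C$ comes from the analytic Riemannian metric with dual form
$$\Gamma_\psi(\xi)=B\big(\tfrac i2(\psi\xi^*-\xi\psi^*)\big).$$
The argument of $B$ ranges over all traceless Hermitian matrices of rank at most two, and its squared Frobenius norm is $|\xi|^2/2$.

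Suppose that the triangle inequality holds. By Theorem 1.2, some form $B_0=B-c\|\cdot\|_{\rm Fr}^2$ vanishes on all these matrices, and in particular on all differences of pure states. Fix a pure state $P_0$. Polarization gives $B_0(P-P_0,P'-P_0)=0$ for all pure $P,P'$. These differences span the traceless Hermitian matrices. Thus $B_0=0$, contrary to the assumption. ∎

On two or more qubits, this covers every choice of positive penalty factors for the Pauli strings that are not all equal.

**Remark 3.2** (Smooth metrics). Fix $n\geq3$ and $p\in[1,\infty)$. A strict violation of the triangle inequality survives small uniform perturbations of $g$. Moreover, analytic metrics that are not multiples of the Fubini–Study metric are dense among smooth ones. The triangle inequality therefore fails on an open dense set of smooth Riemannian metrics. We do not claim that it fails for all smooth metrics other than the multiples of the Fubini–Study metric.

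### 3.2. Non-geodesic distances and the qubit

We end by showing that the conclusion of Theorem 1.2 extends neither to arbitrary ground distances nor to $n=2$. Let $G$ be a positive definite matrix that is not scalar, and put $\|X\|_G^2=\operatorname{Tr}X^*GX$. The associated quotient geometry on positive matrices is the generalized Bures–Wasserstein geometry of [7].

**Proposition 3.3.** *Let $2\leq p<\infty$. In each of the following cases, $d$ is not unitarily invariant and $d_{*p}$ is a distance.*

*(i) $n\geq2$ and $d(\psi,\phi)=\min_\theta\|\psi-e^{i\theta}\phi\|_G$.*

*(ii) $n=2$ and $d$ is the geodesic distance of the analytic Riemannian metric obtained by restricting $\|\cdot\|_G$ to the sphere $\{|\psi|=1\}$ and taking the quotient by phases.*

*Proof.* Let $e_1,e_2$ be unit eigenvectors of $G$ with eigenvalues $g_1\neq g_2$. In both cases, the tangent vector $e_2$ at $e_1$ has length $\sqrt{g_2}$, while $e_1$ at $e_2$ has length $\sqrt{g_1}$. So $d$ is not unitarily invariant.

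(i) Let $\delta(\rho,\sigma)$ be the minimum of $\|X-Y\|_G$ over factors. It is a distance, since $U(N)$ acts isometrically. The factors of an optimal plan, with optimal phases, show that $\delta\leq d_{*2}$. Conversely, take optimal factors and apply (2.11) with $K=(X-Y)^*G(X-Y)-\delta^2X^*X$. All pairs in the resulting plan are at distance at most $\delta$. Hence $d_{*p}=\delta$.

(ii) Give the sphere $\{\operatorname{Tr}XX^*=1\}$ the Riemannian metric induced by $\|\cdot\|_G$. Let $\delta(\rho,\sigma)$ now be the geodesic distance between the two orbits of factors. Moving the columns of an optimal plan along geodesics gives $\delta\leq d_{*2}$.

Conversely, let $\rho$ be invertible, and let $X(t)$, $0\leq t\leq1$, be a shortest geodesic between the orbits. It satisfies $G\ddot X=m(t)X$ with $m$ real. It starts orthogonally to the orbit, so $X(0)^*G\dot X(0)$ is Hermitian. Since $X(0)$ is onto, $G\dot X(0)=AX(0)$ for a Hermitian $A$.

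As $n=2$, there is an orthonormal basis in which $G$ and $A$ are both real. In this basis, $X(t)=R(t)X(0)$ with $R(t)$ real and $R(0)=I$. Write $\rho$ as a convex combination of $P_\psi$ and $P_{\bar\psi}$, where $P_\psi$ and $\rho$ have the same entrywise real part. Then $R(t)\psi$ and $R(t)\bar\psi$ are curves of unit vectors with the same speed $\delta$ as $X(t)$. They give a plan from $\rho$ to $\sigma$ with both distances at most $\delta$. Hence $d_{*p}=\delta$ for invertible $\rho$, and for all $\rho$ by continuity. ∎
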